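# Local Minimax Complexity by Simulating the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Chatterjee, Duchi and Lafferty showed that the local minimax complexity of stochastic convex optimization agrees, up to constants, with a modulus of continuity. We give a short and elementary proof. When only two functions are in contention, each reply of the oracle can be manufactured from one scalar normal observation that does not depend on the query. The lower and upper bounds then both reduce to the Gaussian probability of a half-space, and no divergence, chain rule or outside risk bound is needed. The two bounds coincide, so the argument also gives an exact formula for the complexity, for every function and every number of queries.

## 1. Introduction

Worst-case analysis in the oracle model of Nemirovski and Yudin (1983) assigns one rate to an entire class of convex functions. To obtain a benchmark for a single function $f$, Zhu, Chatterjee, Duchi and Lafferty (2016) adapted a definition of Cai and Low (2015). An adversary chooses a second function $g$, and the algorithm is told that the objective is one of the two. Their main theorem states that, under a growth condition, the error after $T$ queries against the hardest $g$ is of order $\omega_f(\sigma/\sqrt T)$. Here $\sigma$ is the noise level, and $\omega_f$ records how far the minimizers can move when the subgradients are perturbed.

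The two halves of the original proof use different tools. The lower bound passes from optimization to testing by Markov's inequality and Le Cam's method, and removes the randomization of the algorithm. It then controls the adaptive queries by the chain rule for Kullback–Leibler divergence, and converts divergence into total variation. The upper bound reduces to a minimax problem for a normal mean, whose risk is bounded using Donoho (1994).

In this paper we use one elementary calculation for both halves. We observe that the oracle can be simulated from $T$ independent scalar normal variables, drawn before the algorithm starts, whose common mean indicates whether the objective is $f$ or $g$. Any algorithm, however adaptive or randomized, thus becomes a procedure for telling two fixed normal distributions apart. Its error is bounded below by way of the chance that a normal vector falls closer to the wrong mean. Querying one point repeatedly achieves this same chance of error. Nothing is lost in either direction, and the theorem follows from an identity.

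Section 2 sets up the model and states the result. Section 3 describes the earlier work from which the ingredients come. The complete proof, which relies on no cited result, is in the appendix.

## 2. Local minimax complexity and the modulus

We work in the model of Zhu et al. (2016). Let $\mathcal C\subset\mathbb R^n$ be a compact convex set of diameter $D$, and let $\mathcal F$ be the class of Lipschitz convex functions on $\mathcal C$. Each $h\in\mathcal F$ comes with a fixed measurable choice of subgradient $h'(x)$. The oracle for $h$ answers a query $x\in\mathcal C$ with a fresh draw from $\mathsf N(h'(x),\sigma^2I)$, where $\sigma>0$. An algorithm $A\in\mathcal A_T$ makes $T$ queries, possibly adaptive and randomized, and outputs $\hat x_A\in\mathcal C$.

Write $\mathcal X_h^*$ for the set of minimizers of $h$, which is nonempty and compact, and put $\mathrm{err}(x,h)=\mathrm{dist}(x,\mathcal X_h^*)$. The local minimax complexity is

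$$
R_T(f;\mathcal F)=\sup_{g\in\mathcal F}R_T(f,g),\qquad 
R_T(f,g)=\inf_{A\in\mathcal A_T}\ \max_{h\in\{f,g\}}\mathbb E_h\,\mathrm{err}(\hat x_A,h).
$$

Two functions are compared through their minimizers and through their subgradients:

$$
d(f,g)=\mathrm{dist}(\mathcal X_f^*,\mathcal X_g^*),\qquad 
\kappa(f,g)=\sup_{x\in\mathcal C}\|f'(x)-g'(x)\|.
$$

Here $\mathrm{dist}$ denotes the smallest Euclidean distance. By the triangle inequality,

$$
\mathrm{err}(x,f)+\mathrm{err}(x,g)\ge d(f,g)\qquad\text{for all }x. \tag{2.1}
$$

The modulus of continuity at $f$ is

$$
\omega_f(\epsilon)=\sup\{d(f,g):g\in\mathcal F,\ \kappa(f,g)\le\epsilon\}.
$$

It is nondecreasing and at most $D$. It has *polynomial growth*, with parameters $\alpha,\epsilon_0>0$, if

$$
\omega_f(c\epsilon)\le c^\alpha\omega_f(\epsilon)\qquad\text{whenever } c\ge1\text{ and }c\epsilon\le\epsilon_0. \tag{2.2}
$$

**Example 2.1.** Take $\mathcal C=[-1,1]$, with one-sided derivatives at the endpoints. Let $f(x)=|x|^k/k$ with $k>1$, and set $\alpha=1/(k-1)$. If $\kappa(f,g)\le\epsilon\le1$, then $g'(x)$ has the sign of $x$ for $|x|>\epsilon^\alpha$, so $d(f,g)\le\epsilon^\alpha$. Equality holds for $g(x)=f(x)-\epsilon x$. Hence $\omega_f(\epsilon)=\min\{\epsilon,1\}^\alpha$.

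### 2.1 The modulus determines the complexity

Let $\Phi$ be the standard normal distribution function. Inequality (2.4) below is the main theorem of Zhu et al. (2016, Theorem 2.1). The identity (2.3) is what our proof of it produces.

**Theorem 2.2.** *For every $f\in\mathcal F$ and every $T\ge1$,*

$$
R_T(f;\mathcal F)=\sup_{s>0}\ \omega_f\!\left(\frac{s\sigma}{\sqrt T}\right)\Phi\!\left(-\frac s2\right). \tag{2.3}
$$

*If $\omega_f$ satisfies (2.2) with $\omega_f(\epsilon_0)>0$, then there is a $T_0$ such that, for all $T>T_0$,*

$$
C_1\,\omega_f\!\left(\frac{\sigma}{\sqrt T}\right)\le R_T(f;\mathcal F)\le C_2\,\omega_f\!\left(\frac{\sigma}{\sqrt T}\right), \tag{2.4}
$$

*where $C_1=\Phi(-1/2)$ and $C_2=\sup_{s>0}\max\{1,s\}^\alpha\,\Phi(-s/2)<\infty$. The lower bound in (2.4) holds for all $f$ and $T$.*

**Remark 2.3.** The condition $\omega_f(\epsilon_0)>0$ is not written in the original statement. It is used in the last step of the original proof, and it cannot be dropped. For $f(x)=|x|$ on $[-1,1]$, the sign argument of Example 2.1 gives $\omega_f(\epsilon)=0$ for $\epsilon<1$, so (2.2) holds trivially. Yet the alternative $g(x)=x$ shows that $\omega_f(2)=1$, so $R_T(f;\mathcal F)>0$ for every $T$ by (2.3).

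In general, when $\omega_f(\epsilon_0)=0$, the identity shows that (2.4) holds for large $T$ if and only if $\omega_f$ vanishes identically. Theorem 2.2 therefore covers every case in which the original statement is true.

**Remark 2.4.** The constants stated by Zhu et al. are $3/16$ and $\frac12\max\{1,(8\alpha)^{\alpha/2}\}$. Ours are at least as good. We have $C_1>0.308$, and the bound $\Phi(-t)\le\frac12e^{-t^2/2}$ for $t\ge0$ gives

$$
C_2\le\tfrac12\max\{1,(4\alpha/e)^{\alpha/2}\}.
$$

**Remark 2.5.** The lower bound uses only (2.1) and the nonnegativity of the error. It thus applies to any nonnegative error, such as $h(x)-\min h$, with $d(f,g)=\inf_x\{\mathrm{err}(x,f)+\mathrm{err}(x,g)\}$. The whole proof applies when errors and distances between minimizers are measured in a seminorm such as $|v^\top x|$.

We close the section by showing that the identity gives sharp constants.

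**Example 2.6.** For the function of Example 2.1 and all large $T$, formula (2.3) reads

$$
R_T(f;\mathcal F)=c_\alpha\left(\frac{\sigma}{\sqrt T}\right)^{\alpha},\qquad c_\alpha=\max_{s>0}s^\alpha\Phi(-s/2).
$$

For the quadratic, $c_1\approx0.34$. The function $s^\alpha\Phi(-s/2)$ is log-concave, and it is stationary at $s=1$ when $\alpha=\Phi'(1/2)/(2\Phi(-1/2))$. For this exponent $c_\alpha=C_1$, so no larger universal constant is possible in the lower bound.

## 3. Related work and open directions

Moduli of continuity as measures of minimax risk go back to Donoho and Liu (1991), and the local form is due to Cai and Low (2015). The closest work is Zhu et al. (2016), whose proof of (2.4) is the only earlier one we know. We keep two ideas from their upper bound. One is to spend all queries at a single point. The other is to dismiss distant alternatives by comparing an exponential with a power of $T$.

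Analogues of (2.4) are known in other models. Cai, Chen and Zhu (2023) treat the minimizer of a convex function observed in white noise, where there are no queries to choose, and obtain the same lower constant $\Phi(-1/2)$. Duchi and Ruan (2018) treat locally private estimation by means of divergence inequalities, and use the separation $d$ of Remark 2.5. Bounding a sum of two risks by the overlap of two densities is the classical two-point argument of Le Cam.

The simulation device is also known. Producing one normal experiment from another by a linear map and added noise belongs to the comparison of experiments; see Hansen and Torgersen (1974). Kairouz, Oh and Viswanath (2015) handle adaptivity in differential privacy by simulating each step from a fixed experiment. The completion of a rank-one covariance to the identity, which we use in (A.2), appears explicitly in Smith and Thakurta (2022). They simulate a whole interaction from one observation, using an online Cholesky factorization. We spend one observation per query and need no such step. The testing bound implicit in Section A.1 could also be deduced from the composition theorem for Gaussian differential privacy (Dong, Roth and Su, 2022).

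In optimization, oracles for specially constructed families have been reduced to independent samples, for instance coin tosses in Agarwal et al. (2012) and normal vectors for quadratics in Kim (2026). Our contribution is to apply simulation to an arbitrary pair of convex functions, where it costs exactly $\kappa(f,g)$. This replaces the information-theoretic argument and yields (2.3), which we have not seen stated before.

The simulation relies on the Gaussian noise assumed in the theorem, whereas divergence arguments carry over more readily to other noise laws. It would be interesting to know which other oracles admit an exact formula. We also do not address the upper bound when the error is measured in function value.

## Appendix A. Proof of Theorem 2.2

Write $\epsilon_T=\sigma/\sqrt T$. Both bounds use the following fact. If $Y\sim\mathsf N(a,\tau^2I)$ and $b\ne a$, then

$$
\mathbb P(Y\text{ is closer to }b\text{ than to }a)=\Phi\!\left(-\frac{\|b-a\|}{2\tau}\right), \tag{A.1}
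$$

and ties have probability zero. Indeed, the event says that the component of $Y-a$ in the direction of $b-a$, which is $\mathsf N(0,\tau^2)$, exceeds $\|b-a\|/2$.

### A.1 Lower bound

Fix $s>0$ and put $\epsilon=s\epsilon_T$. Take any $g\in\mathcal F$ with $\kappa(f,g)\le\epsilon$ and any $A\in\mathcal A_T$. Draw scalars $Z_1,\dots,Z_T\sim\mathsf N(\mu,\sigma^2)$ and vectors $\xi_1,\dots,\xi_T\sim\mathsf N(0,\sigma^2I)$, independently of each other and of the random seed of $A$. Run $A$, and answer its $t$-th query $x_t$ with

$$
Y_t=f'(x_t)+Z_tu_t+(I-u_tu_t^\top)^{1/2}\xi_t,\qquad 
u_t=\frac{g'(x_t)-f'(x_t)}{\epsilon}. \tag{A.2}
$$

The square root exists because $\|u_t\|\le1$.

The seed and the earlier answers determine $x_t$, and they are independent of $(Z_t,\xi_t)$. Conditionally on them, $Y_t$ is therefore normal with mean $f'(x_t)+\mu u_t$ and covariance

$$
\sigma^2u_tu_t^\top+\sigma^2(I-u_tu_t^\top)=\sigma^2I.
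$$

So (A.2) is the oracle for $f$ when $\mu=0$, and it is the oracle for $g$ when $\mu=\epsilon$.

Let $p$ and $q$ be the densities of $Z=(Z_1,\dots,Z_T)$ in these two cases, and let $U$ consist of the seed and the $\xi_t$. The rule (A.2) does not involve $\mu$, so in both cases the output is the same function $\hat x(Z,U)$. By (2.1),

$$
\begin{aligned}
\mathbb E_f\,\mathrm{err}(\hat x_A,f)+\mathbb E_g\,\mathrm{err}(\hat x_A,g)
&=\mathbb E_U\!\int\Big[\mathrm{err}(\hat x(z,U),f)\,p(z)+\mathrm{err}(\hat x(z,U),g)\,q(z)\Big]dz\\
&\ge d(f,g)\int\min\{p(z),q(z)\}\,dz\\
&=2\,d(f,g)\,\Phi(-s/2).
\end{aligned}
$$

The last equality is (A.1) applied twice: the smaller density at $z$ is the one whose mean is farther from $z$, and the two means are $\epsilon\sqrt T=s\sigma$ apart.

The larger of two risks is at least half their sum, so $R_T(f,g)\ge d(f,g)\Phi(-s/2)$. Taking the supremum over $g$ gives

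$$
R_T(f;\mathcal F)\ge\omega_f(s\epsilon_T)\,\Phi(-s/2).
$$

This proves "$\ge$" in (2.3), and the case $s=1$ is the lower bound in (2.4).

### A.2 Upper bound

Fix $g\in\mathcal F$, and choose $x_f\in\mathcal X_f^*$ and $x_g\in\mathcal X_g^*$ at distance $d(f,g)$. Query one point $x$ a total of $T$ times. When the objective is $h$, the average answer has law $\mathsf N(h'(x),\epsilon_T^2I)$. Output $x_f$ or $x_g$ according to whether the average is closer to $f'(x)$ or to $g'(x)$, and break ties with a fair coin.

A correct choice has error zero, and a wrong choice has error at most $d(f,g)$. Under either objective, a wrong choice has probability $\Phi\big(-\|f'(x)-g'(x)\|/(2\epsilon_T)\big)$. This follows from (A.1), or from the coin toss if $f'(x)=g'(x)$. Taking the infimum over $x$,

$$
R_T(f,g)\le d(f,g)\,\Phi\!\left(-\frac{\kappa(f,g)}{2\epsilon_T}\right). \tag{A.3}
$$

If $\kappa(f,g)=\infty$, the right side is zero. Otherwise $d(f,g)\le\omega_f(s\epsilon_T)$ for every $s>\kappa(f,g)/\epsilon_T$. Letting $s$ decrease to this value shows that the right side of (A.3) is at most the supremum in (2.3). As $g$ was arbitrary, (2.3) is proved.

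It remains to bound that supremum under (2.2). Let $T$ be large enough that $s_T=\epsilon_0/\epsilon_T\ge1$. For $s\le s_T$, monotonicity and (2.2) give

$$
\omega_f(s\epsilon_T)\,\Phi(-s/2)\le\max\{1,s\}^\alpha\,\Phi(-s/2)\,\omega_f(\epsilon_T)\le C_2\,\omega_f(\epsilon_T).
$$

For $s>s_T$, we use $\omega_f\le D$ and $0<\omega_f(\epsilon_0)\le s_T^\alpha\,\omega_f(\epsilon_T)$ to get

$$
\omega_f(s\epsilon_T)\,\Phi(-s/2)\le D\,\Phi(-s_T/2)\le\frac{D\,s_T^\alpha\,\Phi(-s_T/2)}{\omega_f(\epsilon_0)}\;\omega_f(\epsilon_T).
$$

Since $s_T\to\infty$, the fraction tends to zero, and so it is below $C_2$ for all $T$ beyond some $T_0$. This proves the upper bound in (2.4). $\qquad\blacksquare$

## References

Agarwal, A., Bartlett, P. L., Ravikumar, P., and Wainwright, M. J. (2012). Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 58(5). arXiv:1009.0571.

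Cai, T. T., Chen, R., and Zhu, Y. (2023). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. arXiv:2305.00164.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statistica Sinica*, 25(2).

Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 84(1). arXiv:1905.02383.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1).

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2).

Duchi, J. C. and Ruan, F. (2018). The right complexity measure in locally private estimation: it is not the Fisher information. arXiv:1806.05756.

Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Annals of Statistics*, 2(2), 367–373.

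Kairouz, P., Oh, S., and Viswanath, P. (2015). The composition theorem for differential privacy. *International Conference on Machine Learning*.

Kim, M. (2026). Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Smith, A. and Thakurta, A. (2022). Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.

Zhu, Y., Chatterjee, S., Duchi, J., and Lafferty, J. (2016). Local minimax complexity of stochastic convex optimization. *Advances in Neural Information Processing Systems 29*, 3423–3431. arXiv:1605.07596.
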